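# How Many Aligned Samples Does ADM+ Need? A Sharp Spectral Threshold for Partially Observed Views

Claude

*Autonomous unpublished manuscript*

## Abstract

In many multiview datasets, only some samples are measured by every sensor. ADM+, introduced by Weiss, Wu and Talmon, embeds such data by diffusing through these aligned samples. Its existing theory is a pointwise expansion of a population operator, which does not determine the singular vectors that the algorithm returns. In this work, we develop a spectral theory of the sample matrix, for two diffeomorphic views of an arbitrary closed manifold. Assuming that the aligned samples are dense at the kernel scale $\epsilon$, we give a necessary and sufficient condition for the eigenpairs to converge to those predicted by the expansion. When a fixed fraction of the data is unaligned, the number of aligned samples must dominate $\epsilon^{-2}$ in dimension one, $\epsilon^{-2}\log(1/\epsilon)$ in dimension two, and $\epsilon^{-1-d/2}$ in dimension $d\ge3$. In addition, the discrepancy between the aligned and overall densities must be $o(\epsilon)$. At the threshold, the limit gains an explicit potential created by sampling. Beyond it, we prove that the embedding localizes for $d\geq3$, and in every dimension under a fixed discrepancy. Finally, we show that two diagonal normalizations remove both requirements.

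## 1 Introduction

A system is often recorded by several sensors, and the recordings are often incomplete. Typically, one view is available for all $N$ samples, while a second is available for only $M$ of them, called anchors. Weiss et al. (2026) designed ADM+ for this situation. It extends Alternating Diffusion Maps (ADM) (Lederman & Talmon, 2018; Talmon & Wu, 2019) and embeds all the samples using the singular vectors of an $N\times M$ matrix.

The main theorem of Weiss et al. (2026) expands the population operator $\mathcal S_\epsilon$ of ADM+, applied to a fixed smooth function, to first order in $\epsilon$. It does not address eigenpairs or finite samples, and its authors list the dependence on $M$ as an open question. They also interpret the expansion as suggesting robustness to a biased anchor distribution.

In this work, we replace the pointwise expansion by a spectral limit theorem for the matrix computed from data. Three numbers govern the answer. They measure the effects of missing views, finite sampling, and anchor bias. The eigenpairs converge to the predicted ones if and only if all three tend to zero. If they have finite limits, we identify the additional terms of the limiting operator. If their sum diverges, so does the rescaled leading eigenvalue. In particular, ADM+ can fail with unbiased anchors, even when every kernel neighborhood contains polynomially many of them.

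Sec. 2 reviews earlier work, Sec. 3 states the model, and Sec. 4 recalls ADM+. Sec. 5 describes a renormalized variant. Sec. 6 contains the theorems, and Sec. 7 concludes. The proofs are in the appendices.

## 2 Related Work

Talmon & Wu (2019) and Shnitzer et al. (2019) derived pointwise expansions of alternating diffusion operators. Yeh et al. (2024) analyzed the bias and variance of a landmark version. Ding et al. (2026) did so for multiview diffusion maps, leaving the spectral analysis open. For a single view, spectral convergence was established for graph Laplacians (Burago et al., 2014; García Trillos et al., 2020) and for landmark diffusion (Shen & Wu, 2022). We use the interpolation and min–max strategy of the first two of these papers. Their theorems do not apply here, because the row sums of the ADM+ matrix are random and act as a large potential.

Differential operators with a prescribed random potential are studied in homogenization theory. That theory gives a white noise limit in dimension one (Pardoux & Piatnitski, 2006), and a deterministic effective potential in higher dimensions, with a logarithm in dimension two (Bal, 2010; Bal & Zhang, 2013). Our limits follow this pattern. The exponential change of variables that we use comes from work on the Anderson model (Hairer & Labbé, 2015; Matsuda & van Zuijlen, 2022; Mouzard & Ouhabaz, 2023). A white noise limit was also obtained recently for band random graphs on a circle (arXiv:2612.22704). In our problem, the potential and the graph are nonlinear functions of the same sample, the two views carry different metrics, and there is no translation invariance.

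For deterministic nonlocal operators in Euclidean space, Sobolev (2016) and Rybalko & Rybalko (2026) describe in detail how eigenfunctions concentrate at an extremum of a coefficient. The same mechanism underlies our result for a fixed anchor bias, Theorem 2(c).

## 3 Problem Formulation

As in the theorem of Weiss et al. (2026), the two views are diffeomorphic. Let $\mathcal M$ be a connected, closed, smooth manifold of dimension $d\geq1$. View $\ell\in\{1,2\}$ records $\iota_\ell(x)$, where $\iota_\ell$ is a smooth embedding of $\mathcal M$ into a Euclidean space.

Fix a probability measure $\mu$ with a smooth positive density, and write $\mu(f)=\int f\,d\mu$. Fix a smooth function $b\not\equiv0$ with $b>-1$ and $\mu(b)=0$. For $\delta\in[0,1]$, set $\rho=1+\delta b$ and $\tilde\mu=\rho\mu$.

The points $x_1,\dots,x_N$ are independent. The first $M$ are the anchors and have law $\tilde\mu$. The others have law $\nu$ and are seen only in the first view. The pooled law is $\mu$, that is,
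$$\theta\tilde\mu+(1-\theta)\nu=\mu,\qquad\theta=M/N.\tag{1}$$
Thus $\delta=0$ describes unbiased anchors, and $\delta=1$ describes an arbitrary fixed smooth bias. We denote the empirical measures of the anchors and of all the points by $\tilde\mu_M$ and $\mu_N$.

The kernel scales are $\epsilon_\ell=a_\ell\epsilon$, with fixed $a_\ell>0$. We let $\epsilon\to0$ along a sequence. The parameters $M,N,\delta$ may vary with $\epsilon$, subject to (1) and to
$$M\ge\epsilon^{-d/2-\gamma}\quad\text{for some fixed }\gamma\in(0,1).\tag{2}$$
Here $\gamma$ can be arbitrarily small. For comparison, on the order of $\epsilon^{-d/2}$ points are needed just to cover $\mathcal M$ at the kernel scale.

**Definition 1.** *Random $N\times N$ matrices converge spectrally to a self-adjoint operator with eigenvalues $E_1\le E_2\le\cdots$ if, for every $k$, both of the following hold in probability. The $k$-th smallest eigenvalue tends to $E_k$. The $L^2(\mu_N)$ distance from a corresponding eigenvector, normalized in $L^2(\mu_N)$, to the set of unit eigenfunctions with eigenvalue $E_k$ tends to zero.*

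## 4 Preliminaries

ADM+ forms the affinities $\exp(-\|\iota_\ell(x_i)-\iota_\ell(x_j)\|^2/\epsilon_\ell)$. The first view uses $i\le N$ and $j\le M$, and the second uses $i,j\le M$. Dividing each column by its sum gives $\boldsymbol Q_1^+\in\mathbb R^{N\times M}$ and $\widetilde{\boldsymbol Q}_2\in\mathbb R^{M\times M}$. The embedding consists of leading left singular vectors of their product, which are eigenvectors of
$$\boldsymbol S=(\boldsymbol Q_1^+\widetilde{\boldsymbol Q}_2)(\boldsymbol Q_1^+\widetilde{\boldsymbol Q}_2)^\top.$$
The sample counterpart of $\mathcal S_\epsilon$ is $\theta^{-1}\boldsymbol S$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues, and let $\boldsymbol u_k$ be its eigenvectors, normalized in $L^2(\mu_N)$. Set
$$\boldsymbol H=(\boldsymbol I-\theta^{-1}\boldsymbol S)/\epsilon.\tag{3}$$
In terms of the row sums $\boldsymbol w=\theta^{-1}\boldsymbol S\boldsymbol 1$,
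$$\epsilon\boldsymbol H=\big(\operatorname{diag}(\boldsymbol w)-\theta^{-1}\boldsymbol S\big)-\operatorname{diag}(\boldsymbol w-\boldsymbol 1).\tag{4}$$
The first term is a graph Laplacian. The second is a random potential, and it is responsible for the threshold.

## 5 Proposed Method

Equation (4) suggests removing the potential by normalization. We apply the two-step normalization of Coifman & Lafon (2006), with exponent $1/2$, to the composite matrix:
$$\boldsymbol D=\operatorname{diag}(\boldsymbol S\boldsymbol 1),\qquad\boldsymbol S'=\boldsymbol D^{-1/2}\boldsymbol S\boldsymbol D^{-1/2},\qquad\boldsymbol D'=\operatorname{diag}(\boldsymbol S'\boldsymbol 1).$$
*Renormalized ADM+* embeds the data with the right eigenvectors of $\boldsymbol D'^{-1}\boldsymbol S'$. These are $\boldsymbol D'^{-1/2}$ times the left singular vectors of $(\boldsymbol D\boldsymbol D')^{-1/2}\boldsymbol Q_1^+\widetilde{\boldsymbol Q}_2$. The additional cost is $O(NM)$.

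## 6 Theoretical Analysis

### 6.1 Geometric Setting

Let $\mathsf g_\ell$ be the metric induced by $\iota_\ell$. Let $\Delta_\ell=\operatorname{div}\nabla$ be its Laplace–Beltrami operator, and let $\mu^{(\ell)}$ be the density of $\mu$ with respect to its volume. Define a combined metric by
$$\mathsf g^{-1}=\tfrac12(a_1\mathsf g_1^{-1}+a_2\mathsf g_2^{-1}),$$
and let $p$ be the density of $\mu$ with respect to the volume of $\mathsf g$. Lengths and gradients without a subscript refer to $\mathsf g$.

### 6.2 Continuous Operator Definitions

**Definition 2.** *Let $\mathcal L_\ell$ be the operator on $L^2(\mu)$ with quadratic form $\frac{a_\ell}4\mu(|du|^2_{\mathsf g_\ell})$. Then $\mathcal L=2(\mathcal L_1+\mathcal L_2)$ has quadratic form $\mu(|\nabla u|^2)$. Set*
$$V=-\sum_{\ell=1}^2\frac{a_\ell}4\frac{\Delta_\ell\mu^{(\ell)}}{\mu^{(\ell)}},\qquad\mathcal H_0=\mathcal L-V.$$

With our sign convention, and with the Gaussian constant $1/4$ retained, the theorem of Weiss et al. (2026) for $\delta=0$ reads
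$$\mathcal S_\epsilon f=f-\epsilon\mathcal H_0f+O(\epsilon^2).\tag{5}$$

**Definition 3.** *For $\eta\in T_x^*\mathcal M$, let*
$$e_\ell=\exp(-a_\ell|\eta|^2_{\mathsf g_\ell}/4),\qquad\sigma_0=e_1(1+e_2-e_2^2),\qquad\sigma_1=\sigma_0-e_1^2.$$
*With $d\eta$ the Lebesgue measure of $\mathsf g$, define*
$$U_i(x)=\frac1{(2\pi)^dp(x)}\int_{T_x^*\mathcal M}\frac{\sigma_i(x,\eta)^2}{1-e^{-|\eta|^2}}\,d\eta\tag{6}$$
*for $i=1$ in all dimensions, and for $i=0$ when $d\ge3$. For $d=2$, set $U_0=1/(4\pi p)$.*

These functions are smooth and strictly positive. For $d=1$, the role of $U_0$ is played by white noise $\xi$, the centered Gaussian distribution with $\mathbb E\,\xi(f)^2=\operatorname{Var}_\mu f$. It belongs to $H^{-1}$, so it defines a potential through the form $\xi(f^2)$ on $H^1$ (Fukushima & Nakao, 1977).

### 6.3 Main Theorem

Let $\tau=\epsilon^{-1/2}$ for $d=1$, $\tau=\log(1/\epsilon)$ for $d=2$, and $\tau=1$ for $d\ge3$. Define
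$$\kappa_0=\Big(\frac1M-\frac1N\Big)\frac{\tau}{\epsilon^{1+d/2}},\qquad\kappa_1=\frac1{N\epsilon^{1+d/2}},\qquad\kappa_2=\frac\delta\epsilon,\tag{7}$$
and $\kappa=\kappa_0+\kappa_1+\kappa_2$. All three theorems assume (1) and (2).

**Theorem 1.**

*(a) $\boldsymbol H$ converges spectrally to $\mathcal H_0$ if and only if $\kappa\to0$.*

*(b) If $\kappa_i\to\kappa_i^*<\infty$ for $i=0,1,2$, then $\boldsymbol H$ converges spectrally to*
$$\mathcal H=\mathcal H_0-\kappa_1^*U_1-\kappa_2^*b-\begin{cases}\kappa_0^*U_0,&d\ge2,\\ \sqrt{\kappa_0^*}\,\xi,&d=1.\end{cases}\tag{8}$$
*For $d=1$, this holds under a suitable coupling of the samples with $\xi$. In particular, the eigenvalues converge in law.*

For unbiased anchors, part (a) gives the following exact requirements.

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| $M=N$ | $M\gg\epsilon^{-3/2}$ | $M\gg\epsilon^{-2}$ | $M\gg\epsilon^{-1-d/2}$ |
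| $\limsup M/N<1$ | $M\gg\epsilon^{-2}$ | $M\gg\epsilon^{-2}\log(1/\epsilon)$ | $M\gg\epsilon^{-1-d/2}$ |

The first row concerns the fully aligned SVD version of ADM (Talmon & Wu, 2019). Unaligned samples never lower the order of the requirement, and for $d\le2$ they can raise it. For example, on a curve with $M\asymp\epsilon^{-7/4}$, convergence holds for $N=M$ and fails for $N=2M$.

**Theorem 2.** *Suppose that $\kappa\to\infty$, and fix $k\ge1$.*

*(a) In every dimension, $(\lambda_1-1)/\epsilon\to+\infty$ in probability.*

*(b) Let $d\ge3$ and $\Psi=\kappa_0U_0+\kappa_1U_1+\kappa_2b$. Then*
$$\frac{\lambda_k-1}\epsilon=\max\Psi+o_P(\kappa),\qquad\mu_N\big((\max\Psi-\Psi)\boldsymbol u_k^2\big)=o_P(\kappa).$$

*(c) In every dimension, if $\delta\ge\epsilon^{\gamma/4}$, then*
$$\lambda_k=1+\delta\max b+o_P(\delta),\qquad\mu_N\big((\max b-b)\boldsymbol u_k^2\big)=o_P(1).$$

Under a fixed bias, every coordinate of the embedding therefore concentrates where $d\tilde\mu/d\mu$ is largest. The robustness suggested by the pointwise expansion does not survive the limit $\epsilon\to0$. This does not conflict with experiments performed at a fixed, large kernel scale.

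Part (b) shows that localization also occurs without bias. For example, if $\mathsf g_1=\mathsf g_2$, then each $U_i$ is a constant multiple of $1/p$. For $d\ge3$, $\delta=0$ and $M\ll\epsilon^{-1-d/2}$, the embedding then concentrates where the sampling density is *smallest*.

**Theorem 3.** *The matrices $(\boldsymbol I-\boldsymbol D'^{-1}\boldsymbol S')/\epsilon$ converge spectrally to $\mathcal L$, with no condition on $\kappa$. In particular, the limit does not depend on the anchor distribution.*

Theorem 1(b) is proved in Appendix A, Theorems 2 and 1(a) in Appendix B, and Theorem 3 in Appendix C.

## 7 Conclusions

We determined when the expansion (5) describes the ADM+ embedding, and which operator replaces it at the threshold. The obstruction comes from the row sums, and an inexpensive normalization removes it.

Like the theorem they improve, our results concern diffeomorphic views, and we do not treat view-specific nuisance variables. We give no convergence rates in Theorem 1. For $d\le2$, $\kappa\to\infty$ and a small bias, we prove that spectral convergence fails, but we do not describe the eigenvectors.

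## References

- G. Bal. Homogenization with large spatial random potential. *Multiscale Model. Simul.*, 2010.
- G. Bal and N. Zhang. Homogenization of elliptic equations with large random potential. arXiv:1311.6040, 2013.
- N. Berline, E. Getzler and M. Vergne. *Heat Kernels and Dirac Operators*. Springer, 1992.
- D. Burago, S. Ivanov and Y. Kurylev. A graph discretization of the Laplace–Beltrami operator. *J. Spectr. Theory*, 2014.
- R. Coifman and S. Lafon. Diffusion maps. *Appl. Comput. Harmon. Anal.*, 2006.
- X. Ding, C. Shen and H.-T. Wu. Generalized robust adaptive-bandwidth multi-view manifold learning in high dimensions with noise. arXiv:2602.10530, 2026.
- M. Fukushima and S. Nakao. On spectra of the Schrödinger operator with a white Gaussian noise potential. *Z. Wahrsch. Verw. Gebiete*, 1977.
- N. García Trillos, M. Gerlach, M. Hein and D. Slepčev. Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace–Beltrami operator. *Found. Comput. Math.*, 2020.
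- A. Grigor'yan. *Heat Kernel and Analysis on Manifolds*. AMS, 2009.
- M. Hairer and C. Labbé. A simple construction of the continuum parabolic Anderson model on $\mathbb R^2$. *Electron. Commun. Probab.*, 2015.
- T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. *Ann. Probab.*, 2005.
- R. Lederman and R. Talmon. Learning the geometry of common latent variables using alternating-diffusion. *Appl. Comput. Harmon. Anal.*, 2018.
- T. Matsuda and W. van Zuijlen. Anderson Hamiltonians with singular potentials. arXiv:2211.01199, 2022.
- A. Mouzard and E. M. Ouhabaz. A simple construction of the Anderson operator via its quadratic form in dimensions two and three. arXiv:2309.02821, 2023.
- É. Pardoux and A. Piatnitski. Homogenization of a singular random one-dimensional PDE. *GAKUTO Internat. Ser. Math. Sci. Appl.*, 2006.
- V. Rybalko and A. Rybalko. Short scale asymptotics in nonlocal spectral problems. arXiv:2610.13513, 2026.
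- C. Shen and H.-T. Wu. Scalability and robustness of spectral embedding: landmark diffusion is all you need. *Inf. Inference*, 2022.
- T. Shnitzer, M. Ben-Chen, L. Guibas, R. Talmon and H.-T. Wu. Recovering hidden components in multimodal data with composite diffusion operators. *SIAM J. Math. Data Sci.*, 2019.
- A. V. Sobolev. Extreme eigenvalues of an integral operator. arXiv:1609.02052, 2016.
- R. Talmon and H.-T. Wu. Latent common manifold learning with alternating diffusion: analysis and applications. *Appl. Comput. Harmon. Anal.*, 2019.
- B. Weiss, H.-T. Wu and R. Talmon. Extracting common components from partially observed views using diffusion geometry. OpenReview yTHGIV8ToF, 2026.
- S.-Y. Yeh, H.-T. Wu, R. Talmon and M.-P. Tsui. Landmark alternating diffusion. arXiv:2404.19649, 2024.
- *An $n^{3/5}$ localization-delocalization transition at the upper spectral edge of band random graphs.* arXiv:2612.22704, 2026.

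## A Main Theorem Proof

We first find the linear fluctuation $q$ of the row sums. We then construct a corrector $\chi$ such that the substitution $f=e^\chi g$ cancels $q$. The substitution leaves the energy density of $\chi$ as a new potential, and we compute its limit.

### A.1 Notation and Standard Estimates

Put $h=\sqrt\epsilon$, $n=Mh^d$, and
$$\omega^2=\epsilon(1+\kappa)=\epsilon+\delta+\frac{(1-\theta)\tau+\theta}n.$$
Then $n^{-1/2}\le h^\gamma$, and each of $\epsilon,\delta,1/n$ is at most $\omega^2$. Let $\alpha=\tilde\mu_M-\tilde\mu$ and $\beta=\mu_N-\mu$.

We write $|x-y|$ for geodesic distance. Norms and inner products refer to $L^2(\mu)$, or to $L^2(\mu_N)$ when they carry the subscript $N$. Kernels are taken with respect to $\mu$ unless stated otherwise, and act on measures by $R\alpha(x)=\int R(x,y)\alpha(dy)$. Positive constants $c,C$ depend only on the fixed data of Sec. 3.

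We write $X\prec Y$, or $X=O_\prec(Y)$, if for all $\upsilon,D>0$ we have $|X|\le h^{-\upsilon}Y$ with probability $1-O(h^D)$. For functions on $\mathcal M$, the bound holds at all points simultaneously. Whenever we deduce this from a bound at a fixed point, the function is deterministically $h^{-C}$-Lipschitz and the bound is at least $h^C$. A union bound over a net of polynomial size then suffices.

**Concentration.** We use Talagrand's inequality in the following form, which follows from Klein & Rio (2005, Theorems 1.1 and 1.2). Let $Y_i$ be independent centered vectors in a separable Hilbert space, with $\|Y_i\|\le\mathsf u$. Set
$$Z=\Big\|\sum_iY_i\Big\|,\qquad\mathsf s^2=\mathbb EZ^2,\qquad\mathsf v=\sup_{\|e\|=1}\sum_i\mathbb E\langle e,Y_i\rangle^2.$$
For $y\ge1$, with probability at least $1-2e^{-y}$,
$$|Z-\mathsf s|\le C\big(\sqrt{(\mathsf v+\mathsf u\mathsf s)y}+\mathsf uy\big).\tag{9}$$
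Hence $Z\prec\mathsf s+\mathsf u$, and every moment of $Z/(\mathsf s+\mathsf u)$ is bounded.

For deterministic $F_0,F_1$, independence gives
$$\begin{aligned}M\operatorname{Var}\big[(\alpha-\beta)(F_0)+\beta(F_1)\big]&=\operatorname{Var}_{\tilde\mu}\big((1-\theta)F_0+\theta F_1\big)+\theta(1-\theta)\operatorname{Var}_\nu(F_1-F_0)\\&=(1-\theta+O(\delta))\operatorname{Var}_\mu F_0+(\theta+O(\delta))\operatorname{Var}_\mu F_1.\end{aligned}\tag{10}$$
The second line uses $(1-\theta)\nu=(1-\theta-\theta\delta b)\mu$. Since this measure is nonnegative, we also have $\delta\le C(1-\theta)$.

**Heat kernels.** Let $K_s$ be the kernel of $e^{-s\mathcal L}$. We use its short-time expansion and the following classical bounds (Berline et al., 1992; Grigor'yan, 2009), which also hold for $\mathcal L_\ell$. With derivatives in either variable,
$$|\nabla^kK_s(x,y)|\le Cs^{-(d+k)/2}e^{-c|x-y|^2/s}\quad(s\le1),\qquad K_s(x,y)\ge cs^{-d/2}\quad(|x-y|^2\le s).\tag{11}$$
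For all $s>0$,
$$\|\mathcal L^i\nabla_x^k(K_s-1)(x,\cdot)\|\le Cs^{-d/4-k/2-i}e^{-cs}.\tag{12}$$

Set $G_\ell=e^{-\epsilon\mathcal L_\ell}$ and $A=e^{-\epsilon\mathcal L}$. Write $u^x=u-u(x)$, and define
$$\Gamma(u,v)(x)=\frac{A(u^xv^x)(x)}{2\epsilon},\qquad\Gamma(u)=\Gamma(u,u),\qquad\mathcal E(u)=\mu(\Gamma(u))=\frac{\langle u,(I-A)u\rangle}\epsilon.$$
Equivalently, $2\epsilon\Gamma(u,v)=A(uv)-uAv-vAu+uv$. The spectral theorem gives
$$\begin{gathered}\|\nabla Au\|^2\le\mathcal E(u)\le\min\{\|\nabla u\|^2,\|u\|^2/\epsilon\},\qquad\|u-Au\|^2\le\epsilon\mathcal E(u),\\ \langle u,(I-e^{-s\mathcal L})u\rangle\le s\,\mathcal E(u)\quad(s\ge\epsilon).\end{gathered}\tag{13}$$

### A.2 Single Operator Expansion

A *weight* is a positive function $m$ whose logarithm is $(C/h)$-Lipschitz. Examples are $m_x=e^{|x-\cdot|/h}$ and $\Theta(x,\cdot)=h^{-d}/m_x$. Define
$$\|F\|_{(m)}=\max_{0\le k\le d}\ \sup_{\mathcal M}\frac{h^k|\nabla^kF|}m.$$
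The product rule gives $\|FF'\|_{(mm')}\le C\|F\|_{(m)}\|F'\|_{(m')}$.

**Lemma 1.** *Simultaneously for all smooth $F$ and all weights $m$,*
$$|\alpha(F)|+|\beta(F)|\prec n^{-1/2}\|F\|_{(m)}\,\mu(m).$$
*Also, $\tilde\mu_M(m)+\mu_N(m)\le C\mu(m)$ with probability $1-O(h^D)$ for every $D$. In particular, $F$ and $m$ may depend on the sample.*

*Proof.* Take a partition of unity $\pi_j$ subordinate to $O(h^{-d})$ balls $B(z_j,h)$ with bounded overlap. Rescale each ball to the unit ball. Point evaluations are bounded on its Sobolev space $H^d$. Thus $\pi_j\alpha$ and $\pi_j\beta$ are sums of independent centered vectors in the dual space, with $\mathsf u\le Ch^d/n$ and $\mathsf s\le Ch^dn^{-1/2}$. By (9), all their norms are $O_\prec(h^dn^{-1/2})$.

The rescaled $F$ has $H^d$ norm at most $C\|F\|_{(m)}m(z_j)$, and $\sum_jh^dm(z_j)\le C\mu(m)$. This proves the first claim. Testing against $1$ gives $\tilde\mu_M(\pi_j)+\mu_N(\pi_j)\le Ch^d$, which proves the second. $\square$

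Let $k_\ell$ be the Gaussian affinity divided by $(\pi\epsilon_\ell)^{d/2}$. Put $\hat D_1=k_1\mu_N$ and $\hat D_2=k_2\tilde\mu_M$, and define
$$\hat P_1F=\frac{k_1(F\mu_N)}{\hat D_1},\qquad\hat P_2F=\frac{k_2(F\tilde\mu_M)}{\hat D_2},\qquad\hat Q_\ell F=k_\ell\Big(\frac F{\hat D_\ell}\tilde\mu_M\Big).$$
The operator $\hat T=\hat P_2\hat P_1:L^2(\mu_N)\to L^2(\tilde\mu_M)$ preserves constants and has adjoint $\hat Q_1\hat Q_2$. On the sample, $\hat S=\hat Q_1\hat Q_2\hat T$ equals $\theta^{-1}\boldsymbol S$. Its kernel $\hat S(x,y)$, taken with respect to $\mu_N$, is positive and symmetric. The row sums are $w=\hat S1=\hat Q_1\hat Q_21$.

Symbols without hats denote the same objects built from $\mu$ and $\tilde\mu$. With $\beta_1=\beta$ and $\beta_2=\alpha$, their first variations are
$$P_\ell'F(x)=\int\frac{k_\ell(x,y)}{D_\ell(x)}\big(F(y)-P_\ell F(x)\big)\beta_\ell(dy),\qquad Q_\ell'F=k_\ell\Big(\frac F{D_\ell}\alpha\Big)-Q_\ell\Big(F\frac{k_\ell\beta_\ell}{D_\ell}\Big).\tag{14}$$

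**Lemma 2.** *Let $O$ be a product of at most four of the operators $P_\ell,Q_\ell$, and define $O'$ by the product rule. Simultaneously for all $F$ and $m$,*
$$\|(\hat O-O)F\|_{(m)}\prec n^{-1/2}\|F\|_{(m)},\qquad\|(\hat O-O-O')F\|_{(m)}\prec n^{-1}\|F\|_{(m)}.$$
*The operators $O$, $G_\ell$ and $A$ are uniformly bounded in $\|\cdot\|_{(m)}$.*

*Proof.* Since $\iota_\ell$ is an embedding, $k_\ell$ satisfies the upper bounds (11) with $s=\epsilon$. Moreover, $D_\ell\ge c$ and $\|D_\ell\|_{(1)}\le C$. Gaussian decay absorbs the ratio $m(y)/m(x)$, which proves boundedness.

Apply Lemma 1 to $h^k\nabla_x^kk_\ell(x,\cdot)F$, with weight $m(x)\Theta(x,\cdot)$. This gives
$$\|k_\ell(F\alpha)\|_{(m)}+\|k_\ell(F\beta)\|_{(m)}\prec n^{-1/2}\|F\|_{(m)}.$$
Consequently, $1/\hat D_\ell=1/D_\ell-(k_\ell\beta_\ell)/D_\ell^2+O_\prec(1/n)$ in $\|\cdot\|_{(1)}$. Substituting and multiplying out proves both estimates. $\square$

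Let $\sigma(x,\eta)$ be a finite linear combination of centered Gaussians in $\eta$, smooth in $x$. Let $\check\sigma$ be its inverse Fourier transform in $\eta$. We say that a kernel $R$ has *symbol* $\sigma$ if
$$R(x,y)=\frac{\check\sigma(x,h^{-1}\exp_x^{-1}y)}{p(x)h^d}+O\big(h^{1-d}e^{-c|x-y|^2/\epsilon}\big),$$
where the main term is set to zero beyond half the injectivity radius.

**Lemma 3.** *Symbols multiply under composition and are preserved by transposition. The kernels $P_\ell$ and $G_\ell$ have symbol $e_\ell$, and $A$ has symbol $e_1^2e_2^2=e^{-|\eta|^2}$. Furthermore,*
$$\begin{aligned}|\hat SF-\rho AF|&\prec(h+n^{-1/2})\|F\|_{(m)}\,m,\\|\hat S(x,y)-\rho(x)A(x,y)|&\prec(h+n^{-1/2})\,h^{-d}m_x(y)^{-2},\end{aligned}\tag{15}$$
*and $Q_1Q_21=\rho+\epsilon V+O(\epsilon^2+\epsilon\delta)$.*

*Proof.* For $v=\exp_x^{-1}y$, we have $\|\iota_\ell x-\iota_\ell y\|^2=|v|^2_{\mathsf g_\ell}+O(|v|^3)$. The cubic term changes the Gaussian exponent by $O(h(|v|/h)^3)$. Freezing a smooth density at $x$ gives a relative error $O(h\,|v|/h)$. The polynomial factors in $|v|/h$ are absorbed by decreasing $c$. This gives the symbol of $P_\ell$, and the heat kernel expansion gives those of $G_\ell$ and $A$.

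Freezing coefficients in the same way, in normal coordinates at $x$, turns composition into convolution and transposition into $v\mapsto-v$. Since
$$Q_1(x,y)=P_1(y,x)\rho(y),\qquad Q_2(x,y)=P_2(y,x)\rho(y)/\rho(x),$$
the kernel $S(x,y)/\rho(x)$ has the same symbol as $A$. Lemma 2 now gives (15). For the second line, we use $\hat S(\cdot,y)=\hat Q_1\hat Q_2\hat P_2[k_1(\cdot,y)/\hat D_1]$.

Finally, Coifman & Lafon (2006, Lemma 8) show that, for smooth $F$,
$$k_\ell(F\,\mathrm{vol}_{\mathsf g_\ell})=F+\tfrac{\epsilon_\ell}4(\Delta_\ell F+c_\ell F)+O(\epsilon^2),$$
where $c_\ell$ is a smooth curvature term. As in Weiss et al. (2026), substitution gives $Q_1Q_21=\rho+\epsilon V_\delta+O(\epsilon^2)$. Here $V_\delta$ is smooth in $\delta$. The curvature terms cancel, and $V_0=V$. $\square$

Define
$$B_0=G_1(I+G_2-G_2^2),\qquad B_1=B_0-G_1^2,\qquad q=B_0(\alpha-\beta)+B_1\beta.$$
Then $B_i$ has symbol $\sigma_i$, and $\mu(q)=0$. For $h\le r\le1$, call $\phi$ an *$r$-bump* if $|\nabla^k\phi|\le Cr^{-k}\Phi$ for $0\le k\le d$, where $\Phi=r^{-d}e^{-|z-\cdot|/r}$ for some $z$. Note that $\Phi$ is a weight and $\mu(\Phi)\le C$.

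**Lemma 4.** *We have $\|q\|_{(1)}\prec n^{-1/2}$ and*
$$w=\rho+q+O_\prec(\epsilon+1/n+\delta n^{-1/2}).$$
*For each deterministic $r$-bump $\phi$, with $t=h/r$ and uniform constants,*
$$\begin{aligned}\mu_N(\phi(w-1))&=\mu\big(\phi(\delta b+\epsilon V)\big)+(\alpha-\beta)(\phi)+O_\prec\big(\epsilon^2+\epsilon\delta+t/n+t^{3/2}n^{-1/2}\big),\\ \mu(\phi q)&=(\alpha-\beta)(\phi)+O_\prec(t^{3/2}n^{-1/2}).\end{aligned}$$

*Proof.* The bound on $q$ follows from Lemma 1 and (11). By Lemma 2,
$$w=Q_1Q_21+Q_1'Q_21+Q_1Q_2'1+O_\prec(1/n).$$
By (14) and Lemma 3, the linear part is $R\alpha-R'\beta$, where the deterministic kernels $R$ and $R'$ differ from $B_0$ and $G_1^2$ by $O(h+\delta)\Theta$. By (9), it differs from $q=B_0\alpha-G_1^2\beta$ by $O_\prec((h+\delta)n^{-1/2})$ at each point. Since $hn^{-1/2}\le\epsilon+1/n$, the expansion of $w$ follows.

Next, $\mu_N(\phi w)=\tilde\mu_M(\hat T\phi)$, and $\|\phi^x\|_{(m_x^2)}\le Ct\Phi(x)$. Both $\hat T-T$ and $T'$ annihilate constants. Applying Lemma 2 to $\phi^x$ and evaluating at $x$ therefore gives
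$$\|(\hat T-T)\phi\|_{(\Phi)}\prec tn^{-1/2},\qquad|(\hat T-T-T')\phi|\prec t\Phi/n.$$
Together with Lemma 1, this yields
$$\tilde\mu_M(\hat T\phi)=\mu(\phi\,Q_1Q_21)+\alpha(\phi)+\big[\alpha(T\phi-\phi)+\tilde\mu(T'\phi)\big]+O_\prec(t/n).$$
By (14), the bracket is $\alpha(F)+\beta(F')$, where $F$ and $F'$ are deterministic integrals of increments of $\phi$ against kernels with Gaussian decay at scale $h$. Hence $|F|+|F'|\le Ct\Phi$. By (9), the bracket is
$$O_\prec\big(t(Mr^d)^{-1/2}\big)=O_\prec(t^{1+d/2}n^{-1/2}).$$
Subtracting $\mu_N(\phi)=\mu(\phi)+\beta(\phi)$ and using Lemma 3 proves the first identity. The error in the second is $\alpha(B_0^*\phi-\phi)-\beta(G_1^2\phi-\phi)$, which is bounded in the same way as the bracket. $\square$

### A.3 The Corrector

Put $\varsigma^2=(1-\theta)/(M\epsilon^2)$. In this subsection and the next, unless stated otherwise, we assume:

**(R)** Either $d\ge3$ and $\delta\le h^{\gamma/2}$, or $d\le2$ and the quantities $\kappa_2$, $1/(n\epsilon)$ and $\varsigma$ are bounded.

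Condition (R) holds whenever $\kappa$ is bounded. It implies $\omega\le h^c$ and $\tau/n\le h^c$. Note that $\varsigma^2=\kappa_0$ for $d=1$, and $\varsigma^2=\kappa_0/\tau$ for $d=2$.

Let $\Pi$ be the projection onto constants, and let $A_j=A^j-\Pi$, with $A_\infty=0$. Take $J=\lceil\omega^{-2}\rceil$ for $d\ge3$ and $J=\infty$ for $d\le2$. Define
$$R_i=\sum_{0\le j<J}A_jB_i,\qquad\chi_0=R_0(\alpha-\beta),\qquad\chi_1=R_1\beta,\qquad\chi=\chi_0+\chi_1.$$
Then
$$(I-A)\chi=q-A_Jq.\tag{16}$$

**Lemma 5.** *We have $\chi_1\prec\omega$, $A_Jq\prec\omega^{5/2}$, and $h^k|\nabla^k\chi|\prec\omega$ for $1\le k\le d$. Also, $\|\Gamma(\chi)\|_{L^d}=O_P(1+\kappa)$. Finally, $\|\chi\|_\infty$ is $o_P(1)$ for $d\ge3$, and $O_P(\varsigma)+o_P(1)$ for $d\le2$.*

*Proof.* Let $\|F\|_*=h^{d/2}\|F\|+h^d\|F\|_\infty$. We first show that
$$\|h^k\nabla_x^k(A_jB_i)(x,\cdot)\|_*\le C(1+j)^{-d/4-k/2-i}e^{-cj\epsilon}.\tag{17}$$
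For $j=0$, use (11). For $j\ge1$, the function is $B_i^*f$, where $f=h^k\nabla_x^kA_j(x,\cdot)$. Elliptic regularity and connectedness give $\|\mathcal L_\ell f\|\asymp\|\mathcal Lf\|$. By telescoping, every fixed product $G$ of the operators $G_1,G_2$ satisfies $\|Gf-f\|\le C\epsilon\|\mathcal Lf\|$. Also, $\|G_\ell f\|_*\le Ch^{d/2}\|f\|$. Since
$$B_1^*=G_1(I-G_1)+G_2(G_1-G_2G_1),$$
we obtain $\|B_i^*f\|_*\le Ch^{d/2}\|(\epsilon\mathcal L)^if\|$. Now (12) gives (17).

The semigroup property and (12) also give, for $k\ge1$,
$$h^{d+2k}\Big\|\sum_{1\le j<J}\nabla_x^kA_j(x,\cdot)\Big\|^2=h^{d+2k}\sum_{1\le j,j'<J}\|\nabla_x^kK_{(j+j')\epsilon/2}(x,\cdot)\|^2\le C\sum_{j\ge2}j^{-d/2}e^{-cj\epsilon}\le C\tau.$$
Thus $\|h^k\nabla_x^kR_0(x,\cdot)\|_*\le C\sqrt\tau$ for $k\ge1$. Summing (17) gives $\|h^k\nabla_x^kR_1(x,\cdot)\|_*\le C$ for $k\ge0$.

By (9) and (10), for deterministic $F$,
$$(\alpha-\beta)(F)\prec\big(\sqrt{(1-\theta)/n}+1/n\big)\|F\|_*,\qquad\beta(F)\prec n^{-1/2}\|F\|_*.$$
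The same bounds hold for each moment norm, up to a constant. This proves the bounds on $\chi_1$ and on the derivatives of $\chi$. Integration along a geodesic bounds the $2d$-th moment norm of $\chi(y)-\chi(x)$ by $C\omega|x-y|/h$, which gives the claim about $\Gamma(\chi)$. For $d\ge3$, (17) gives
$$A_Jq\prec\omega J^{-3/4}\le\omega^{5/2},\qquad\chi_0\prec\omega J^{1/4}\le C\omega^{1/2}.$$

For $d\le2$, let $f_j=A_jB_0(\alpha-\beta)$. Then $f_0\prec\omega$, and the moment bounds and (R) give
$$\mathbb E\|f_j\|_{L^4}\le C(\varsigma+h^{d/2})\,\epsilon\,((1+j)\epsilon)^{-d/4}e^{-cj\epsilon}.$$
For $j\ge1$, heat smoothing gives $\|f_j\|_\infty\le C(1+(j\epsilon)^{-d/8})\|f_{\lfloor j/2\rfloor}\|_{L^4}$. Since $3d/8<1$, we conclude that $\mathbb E\sum_{j\ge1}\|f_j\|_\infty\le C(\varsigma+h^{d/2})$. $\square$

Under (R), we fix $t=\omega^{3/4}$ and $r=h/t$, so that $h\le r\le h^{1/4}$. The functions $\phi_z=K_{r^2}(z,\cdot)$ are $r$-bumps.

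**Lemma 6.** *Let $(\chi^\flat,\mathcal U)=(\chi,\kappa_0U_0+\kappa_1U_1)$ for $d\ge2$, and $(\chi^\flat,\mathcal U)=(\chi_1,\kappa_1U_1)$ for $d=1$. For every fixed smooth $\phi$,*
$$\epsilon\,\mu\big(\phi(\Gamma(\chi^\flat)-\mathcal U)\big)=o_P(\omega^2).$$
*For $d\ge3$, this also holds uniformly over $\phi=\phi_z$.*

*Proof.* By linearity, assume $\phi\ge0$.

*The mean.* Define a seminorm on kernels by
$$[R]_x^2=\frac{h^d}2\int A(x,y)\|R(y,\cdot)-R(x,\cdot)\|^2\mu(dy).$$
It satisfies $[R]_x\le C\sup_yh^{d/2}\|h\nabla_yR(y,\cdot)\|$. The rows of $R_i$ have mean zero, so (10) gives
$$\epsilon\,\mathbb E\Gamma(\chi^\flat)(x)=\frac{(1-\theta)[R_0]_x^2+\theta[R_1]_x^2}n+O(\delta\tau/n),\tag{18}$$
with the $R_0$ term omitted when $d=1$. The error is $o(\omega^2)$.

Suppose that $i=1$, or that $i=0$ and $d\ge3$. By (17), the terms of $R_i$ with $j\ge j_0$ have total seminorm $O(j_0^{-1/4})$. Up to a constant kernel, which has seminorm zero, the sum of the other terms has symbol $\sigma_i\sum_{j<j_0}e^{-j|\eta|^2}$. Freeze coefficients at $x$ and apply Plancherel's identity. A displacement $hv$ contributes the factor $1-\cos(\eta\cdot v)$, whose average against the Gaussian of $A$ is $1-e^{-|\eta|^2}$. Hence the squared seminorm of this finite sum tends uniformly to
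$$\frac1{(2\pi)^dp(x)}\int\frac{\sigma_i^2\,(1-e^{-j_0|\eta|^2})^2}{1-e^{-|\eta|^2}}\,d\eta.$$
Letting $j_0\to\infty$ shows that $[R_i]_x^2\to U_i(x)$ uniformly.

It remains to treat $i=0$ and $d=2$. Let $\Sigma=\sum_{j\ge1}A_j$ and $\mathsf a_j(x)=A_j(x,x)$. The bound $\|(B_0^*-I)f\|\le C\epsilon\|\mathcal Lf\|$ and (12) give $[R_0-\Sigma]_x\le C$. Expanding the square,
$$\mu(\phi[\Sigma]^2)=\epsilon\sum_{j\ge2}(j-1)\Big(\langle\phi,\mathsf a_j-\mathsf a_{j+1}\rangle+\tfrac12\langle A\phi-\phi,\mathsf a_j\rangle\Big)=\epsilon\sum_{j\ge2}\langle\phi,\mathsf a_j\rangle+O(1).$$
Here we used $\|A\phi-\phi\|=O(\epsilon)$ and $0\le\mathsf a_j\le C(j\epsilon)^{-1}e^{-cj\epsilon}$. For $j\epsilon\le1$, the heat expansion gives $\mathsf a_j=(4\pi j\epsilon p)^{-1}+O(1)$. Thus $\mu(\phi[R_0]^2)=\tau\mu(\phi U_0)+O(\sqrt\tau)$. In every case, (18) yields
$$\epsilon\,\mathbb E\mu(\phi\Gamma(\chi^\flat))=\epsilon\mu(\phi\,\mathcal U)+o(\omega^2).$$

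*Concentration.* The map $u\mapsto(\epsilon\mu(\phi\Gamma(u)))^{1/2}$ is a Hilbert seminorm, bounded by $\|\phi\|_\infty^{1/2}\|(I-A)^{1/2}u\|$. Apply (9) to $\chi^\flat$ in this seminorm. We have $\mathsf s\le C\omega$, and the kernel bounds in Lemma 5 give $\mathsf u\le C\sqrt\tau/n\le h^c\omega$. By (10),
$$\mathsf v\le\frac{C\|\phi\|_\infty}M\Big((1-\theta)\|(I-A)^{1/2}R_0\|_{\rm op}^2+\|(I-A)^{1/2}R_1\|_{\rm op}^2\Big),$$
again without the $R_0$ term when $d=1$.

For $d\ge3$, both squared operator norms are at most $CJ$, and $\|\phi\|_\infty\le Cr^{-d}$. Hence $\mathsf v\le Ct^dJ/n\le C\omega^{9/4}$. The deviation in (9) is then $O_\prec(h^c\omega)$, and a net makes the conclusion uniform in $z$.

For $d\le2$, the spectral gap of $\mathcal L$ bounds the first squared norm by $C/\epsilon$. Splitting $f$ spectrally at $\epsilon\mathcal L=1$ gives $\|B_1^*f\|\le C\|(I-A)f\|$, so the second is bounded by $C$. Thus $\mathsf v\le C/M$ for $d=1$, and $\mathsf v\le C(\omega^2/\tau+1/M)$ for $d=2$. Both are $o(\omega^2)$, and (9) completes the proof. $\square$

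**Lemma 7.** *If $d=1$ and $\kappa_0\to\kappa_0^*$, then $\chi_0$ converges in law in $H^1$ to $X=\sqrt{\kappa_0^*}\,\mathcal L^{-1}\xi$.*

*Proof.* Let $(l_k,\psi_k)$ be the nonconstant eigenpairs of $\mathcal L$, so that $l_k\asymp k^2$. The coordinates of $\mathcal L^{1/2}\chi_0$ are
$$\frac{\sqrt{l_k}}{1-e^{-\epsilon l_k}}\,(\alpha-\beta)(B_0^*\psi_k).$$
Since $\|\epsilon\mathcal LG_1\|_{\rm op}\le C$, we have $(1+\epsilon l_k)\|B_0^*\psi_k\|\le C$. By (10), the $k$-th coordinate has variance at most $C/l_k$. This is summable, which gives tightness.

For fixed $k$, we have $B_0^*\psi_k\to\psi_k$ uniformly, and the independent summands are $O(1/(M\epsilon))=o(1)$. Also, $\delta/(M\epsilon^2)\to0$. By (10) and Lindeberg's theorem, any finite set of coordinates converges to independent centered Gaussians with variances $\kappa_0^*/l_k$. $\square$

### A.4 Composite Operator Expansion

Take the Voronoi cells of a maximal $h^{1+\gamma/d}$-separated set. Each cell has expected sample count at least $ch^{-\gamma}$. By (9), all counts have relative error $O_\prec(h^{\gamma/2})$. Split each cell into sets of equal $\mu$-measure, one for each sample in it. With probability tending to one, this gives a partition $C_1,\dots,C_N$ with
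$$\sup_{x\in C_i}|x-x_i|\le h^{1+c},\qquad|N\mu(C_i)-1|\le h^c.\tag{19}$$
Write $\bar g=\sum_ig(x_i)1_{C_i}$. For a fixed smooth $u$, we have $\|\bar u-u\|_\infty=o(h)$, so $\mathcal E(\bar u-u)\to0$ by (13).

For a kernel $R$, let
$$\mathcal D[R](g)=\frac12\iint R(x,y)(g(x)-g(y))^2\mu_N(dx)\mu_N(dy).$$

**Lemma 8.** *Condition (R) is not needed here. Suppose that $\|\zeta\|_\infty=O_P(1)$, $h\|\nabla\zeta\|_\infty=o_P(1)$, and $|R(x,y)-e^{2\zeta(x)}A(x,y)|\le o_P(1)\Theta(x,y)$. Then, uniformly in $g$,*
$$\mathcal D[R](g)=(1+o_P(1))\,\epsilon\,\mu(e^{2\zeta}\Gamma(\bar g)).$$

*Proof.* By (11) and (19), for $x\in C_i$ and $y\in C_j$,
$$\frac{R(x_i,x_j)}{N^2\mu(C_i)\mu(C_j)}=e^{2\zeta(x)}A(x,y)+o_P(1)\Theta(x,y).$$
The lower bound in (11), used at $j=\lceil1+|x-y|^2/\epsilon\rceil$, gives $\Theta\le C\sum_{j\ge1}j^{-3}K_{j\epsilon}$. By (13),
$$\iint\Theta(x,y)(\bar g(x)-\bar g(y))^2\mu(dx)\mu(dy)\le C\sum_{j\geq1}j^{-2}\epsilon\mathcal E(\bar g).$$
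This bounds the error, since $e^{-2\zeta}=O_P(1)$. $\square$

Let $\mathcal D_\chi=\mathcal D[\hat S(x,y)e^{\chi(x)+\chi(y)}]$ and $\mathcal D_0=\mathcal D[\hat S]$. Lemma 5 gives $\|\chi^x\|_{(m_x)}\prec\omega$ and $|e^{\chi^x}-1|\prec\omega m_x$. By (15), Lemma 8 applies to $\mathcal D_\chi$ with $\zeta=\chi$. It applies to $\mathcal D_0$, even without (R), with $\zeta=\frac12\log\rho$.

For $f=e^\chi g$, expanding the square gives the exact identity
$$\epsilon\langle f,\boldsymbol Hf\rangle_N=\mathcal D_\chi(g)-\mu_N(Wf^2),\qquad W(x)=\hat S(e^{\chi^x})(x)-1.\tag{20}$$

Call a random function $Z$ *negligible* if $Z\prec\omega^2$ and $\sup_z|\mu_N(\phi_zZ)|=o_P(\omega^2)$.

**Lemma 9.** *If $Z$ is negligible, then uniformly in $f=e^\chi g$,*
$$|\mu_N(Zf^2)|\le o_P(1)\big(\mathcal D_\chi(g)+\omega^2\|f\|_N^2\big).$$

*Proof.* By (19), we may replace $\mu_N(Zf^2)$ by $\mu(\bar Z\bar f^2)$, and $\|e^{-r^2\mathcal L}\bar Z\|_\infty=o_P(\omega^2)$. Cauchy–Schwarz and (13) give
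$$\|(I-e^{-r^2\mathcal L})\bar f^2\|_{L^1}\le\iint K_{r^2}(x,y)|\bar f(x)^2-\bar f(y)^2|\,\mu(dx)\mu(dy)\le3r\,\mathcal E(\bar f)^{1/2}\|\bar f\|.$$
Since $r\omega^2=h\omega^{5/4}$, it follows that
$$|\mu(\bar Z\bar f^2)|\le o_P(\omega^2)\|\bar f\|^2+O_\prec(\omega^{1/4})\big(\epsilon\mathcal E(\bar f)+\omega^2\|\bar f\|^2\big).$$
By Lemma 8, $\epsilon\mathcal E(\bar f)\le C\mathcal D_0(f)$ with probability tending to one. With $s=\chi^x(y)/2$,
$$e^{(\chi(x)+\chi(y))/2}(g(x)-g(y))=e^sf(x)-e^{-s}f(y).$$
This differs from $f(x)-f(y)$ by at most $(e^{|s|}-1)(|f(x)|+|f(y)|)$. Moreover, $(e^{|s|}-1)^2\prec\omega^2m_x(y)$, and $\hat Sm_x(x)\prec1$ by (15). Hence $\mathcal D_0(f)\prec\mathcal D_\chi(g)+\omega^2\|f\|_N^2$. The claim follows because $\omega\le h^c$. $\square$

**Proposition 1.** *Let $Y=V+\kappa_2b+\Gamma(\chi)$ for $d\le2$, and $Y=V+\Psi$ for $d\ge3$. Uniformly in $f=e^\chi g$, we have $\|f\|_N^2=(1+o_P(1))\mu(e^{2\chi}\bar g^2)$ and*
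$$\langle f,\boldsymbol Hf\rangle_N=\mu\big(e^{2\chi}[\Gamma(\bar g)-Y\bar g^2]\big)+o_P(1)\big(\mathcal E(\bar g)+(1+\kappa)\|\bar g\|^2\big).$$

*Proof.* The norm estimate follows from (19) and Lemma 5. By (15),
$$|\hat SF-AF|\prec\omega\|F\|_{(m)}m.\tag{21}$$
The remainder in $e^{\chi^x}=1+\chi^x+\frac12(\chi^x)^2+\cdots$ is $O_\prec(\omega^3m_x)$. Applying (21) to the quadratic term gives
$$W=\delta b+\epsilon V+\epsilon\Gamma(\chi)+Z+O_\prec(\omega^3),$$
where
$$Z(x)=(w-1-\delta b-\epsilon V)(x)+\hat S\chi^x(x).$$

We show that $Z$ is negligible. By (21), (16) and Lemma 5, $\hat S\chi^x(x)=-q(x)+O_\prec(\omega^2)$. Lemma 4 therefore gives $Z\prec\omega^2$.

For the local averages, let $\phi=\phi_z$. The expression $A(uv)-uAv-vAu+uv$ is unchanged when $u,v$ are replaced by $u^x,v^x$. Evaluating its derivatives at $x$, and using the boundedness of $A$ in Lemma 2, we obtain
$$\|\epsilon\Gamma(\phi,\chi)\|_{(\Phi)}\prec t\omega,\qquad\|\epsilon\Gamma(\chi)\|_{(1)}\prec\omega^2.\tag{22}$$
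Now use, in order, the symmetry of $\hat S$, (21), Lemma 1 with (22), and (16):
$$\begin{aligned}\int\phi(x)\hat S\chi^x(x)\,\mu_N(dx)&=-\tfrac12\int\hat S(\phi^x\chi^x)(x)\,\mu_N(dx)\\&=-\epsilon\mu_N(\Gamma(\phi,\chi))+O_\prec(t\omega^2)\\&=-\langle\phi,(I-A)\chi\rangle+O_\prec(t\omega^2)\\&=-\mu(\phi q)+O_\prec(\omega^{5/2}).\end{aligned}$$
Add this to the expansion of $\mu_N(\phi(w-1))$ in Lemma 4. The terms $(\alpha-\beta)(\phi)$ cancel. Also, $\beta(\phi(\delta b+\epsilon V))\prec\omega^3$ by Lemma 1. The largest remaining error is $t^{3/2}\omega=\omega^{17/8}$. Thus $\mu_N(\phi_zZ)\prec\omega^{17/8}$, uniformly in $z$ by a net, and $Z$ is negligible.

For $d\ge3$, the function $\epsilon(\Gamma(\chi)-\mathcal U)$ is also negligible, by Lemma 6, Lemma 1 and (22). Hence $W-\epsilon Y$ is negligible in all cases. Apply Lemmas 8 and 9 to (20). Finally, $\|Y\|_{(1)}\prec1+\kappa$, so (19) allows us to replace $\mu_N(Ye^{2\chi}g^2)$ by $\mu(Ye^{2\chi}\bar g^2)$, with error $o_P(1+\kappa)\|\bar g\|^2$. $\square$

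### A.5 Proof of Theorem 1(b)

Here $\kappa$ is bounded, so (R) holds. For $d\ge2$, put $X=0$. For $d=1$, Lemma 7 and Skorokhod's theorem let us realize $\chi_0\to X$ almost surely in $H^1$. We then draw each sample from its conditional law given $\chi_0$. In all dimensions, Lemma 5 gives $\|\chi-X\|_\infty=o_P(1)$.

We use the following fact. If $u_\epsilon\to u$ in $L^2$, with $u\in H^1$, and $v,\phi$ are smooth, then
$$\mu(\phi\Gamma(u_\epsilon,v))\to\mu(\phi\nabla u\cdot\nabla v).\tag{23}$$
Indeed, with $\Lambda=(I-A)/\epsilon$, the left side equals $\frac12\langle u_\epsilon,\Lambda(\phi v)+\phi\Lambda v-v\Lambda\phi\rangle$, and $\Lambda\to\mathcal L$ on smooth functions. If $\mathcal E(u_\epsilon)$ is bounded, then (23) extends to continuous $\phi$ by uniform approximation.

**Step 1: the potential.** Let $Y_*=V+\kappa_2^*b+\kappa_1^*U_1+\kappa_0^*U_0$, with the last term replaced by $|\nabla X|^2$ when $d=1$. We claim that $\mu(\phi Y)\to\mu(\phi Y_*)$ in probability for smooth $\phi$. This is immediate for $d\ge3$, and it is Lemma 6 for $d=2$.

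For $d=1$, replace $\chi_0$ by a smooth approximation $v$ of $X$ in $H^1$. The error is controlled by $\mathcal E(\chi_0-v)\le\|\nabla(\chi_0-v)\|^2$. Expand
$$\Gamma(v+\chi_1)=\Gamma(v)+2\Gamma(\chi_1,v)+\Gamma(\chi_1).$$
By (23) and Lemma 6, the three terms converge weakly to $|\nabla v|^2$, $0$ and $\kappa_1^*U_1$. Letting $v\to X$ proves the claim.

By Lemma 5, $\|Y\|_{L^d}=O_P(1)$. By Rellich's theorem, $\{e^{2X}u^2:\|u\|_{H^1}\le1\}$ is precompact in $L^{d/(d-1)}$, or in $C(\mathcal M)$ if $d=1$. Approximating this set by finitely many smooth functions gives
$$\sup_{\|u\|_{H^1}\le1}\big|\mu\big((e^{2\chi}Y-e^{2X}Y_*)u^2\big)\big|=o_P(1).$$
Since $Y\prec1$, (13) allows us to replace $\bar g$ by $A\bar g$ in the potential term of Proposition 1. We obtain
$$\langle f,\boldsymbol Hf\rangle_N=\mu\big(e^{2X}[\Gamma(\bar g)-Y_*(A\bar g)^2]\big)+o_P(1)\big(\mathcal E(\bar g)+\|\bar g\|^2\big).\tag{24}$$

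Consider the form $\mathcal F(u)=\mu(e^{2X}[|\nabla u|^2-Y_*u^2])$ on $L^2(e^{2X}\mu)$, with domain $H^1$. For $F=e^Xu$,
$$e^{2X}\big(|\nabla u|^2-|\nabla X|^2u^2\big)=|\nabla F|^2-\nabla X\cdot\nabla(F^2).$$
When $d=1$, we have $\mu(\nabla X\cdot\nabla(F^2))=\sqrt{\kappa_0^*}\,\xi(F^2)$. Hence $\mathcal F$ is unitarily equivalent to the form of $\mathcal H$ in every dimension.

**Step 2: the upper bound.** It suffices to argue along subsequences on which the $o_P(1)$ terms tend to zero almost surely. Let $\hat E_k$ and $E_k$ be the eigenvalues of $\boldsymbol H$ and $\mathcal H$.

Take $g$ to be the restriction of a smooth function $u$. Then $\mathcal E(\bar g-u)\to0$, and $A\bar g\to u$ uniformly. By (23) and (24), $\langle f,\boldsymbol Hf\rangle_N\to\mathcal F(u)$, and the norms converge as well. By polarization, the convergence is uniform on bounded subsets of any finite-dimensional space of smooth functions. Such functions are dense in $H^1$, so min–max gives $\limsup\hat E_k\le E_k$.

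**Step 3: the lower bound and eigenvectors.** The function $Y_*$ is bounded for $d\ge2$ and integrable for $d=1$. In both cases, for every $\upsilon>0$,
$$|\mu(e^{2X}Y_*u^2)|\le\upsilon\|\nabla u\|^2+C_\upsilon\|u\|^2.$$
By (24) and (13), $\hat E_1$ is therefore bounded below. Likewise, upper bounds on $\|f\|_N$ and $\langle f,\boldsymbol Hf\rangle_N$ imply a bound on $\mathcal E(\bar g)$, and hence on $\|A\bar g\|_{H^1}$.

Along a subsequence, both $\bar g$ and $A\bar g$ then converge in $L^2$ to some $u\in H^1$. When $d=1$, the convergence of $A\bar g$ is uniform. Apply (23) to $\Gamma(\bar g)\ge2\Gamma(\bar g,v)-\Gamma(v)$, and let $v\to u$ in $H^1$. This gives
$$\mathcal F(u)\le\liminf\langle f,\boldsymbol Hf\rangle_N.$$

Apply this to the first $k$ eigenvectors and their linear combinations, along a subsequence on which the eigenvalues converge. The limits $v_1,\dots,v_k$ are orthonormal in $L^2(e^{2X}\mu)$ and satisfy
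$$\mathcal F\Big(\sum_jc_jv_j\Big)\le\sum_jc_j^2\lim\hat E_j.$$
Min–max and Step 2 give $\lim\hat E_j=E_j$. By induction, $v_j$ minimizes $\mathcal F$ among unit vectors orthogonal to its predecessors, so it is an eigenfunction. The eigenfunctions $e^Xv_j$ of $\mathcal H$ are continuous. Hence (19) gives $\|\boldsymbol u_j-e^Xv_j\|_N\to0$. $\square$

## B Beyond the Threshold

Throughout, we may pass to subsequences.

### B.1 Proof of Theorem 2(b) and (c)

First let $d\ge3$ and $\delta\le h^{\gamma/2}$. Proposition 1 and $\|\chi\|_\infty=o_P(1)$ give
$$\langle f,\boldsymbol Hf\rangle_N=(1+o_P(1))\mathcal E(\bar g)-\mu_N(\Psi f^2)+o_P(\kappa)\|f\|_N^2.$$
Taking $f=\boldsymbol u_k$ and dropping the nonnegative first term yields
$$(\lambda_k-1)/\epsilon\le\mu_N(\Psi\boldsymbol u_k^2)+o_P(\kappa).$$
Along a subsequence, $\Psi/\kappa$ converges uniformly to a continuous function $\Psi_*$. For $\upsilon>0$, let $g$ range over a fixed $k$-dimensional space of smooth functions supported in $\{\Psi_*>\max\Psi_*-\upsilon\}$. On this space, $\mathcal E(\bar g)\le C_\upsilon\|\bar g\|^2$. Min–max gives
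$$(\lambda_k-1)/\epsilon\ge\max\Psi-(\upsilon+o_P(1))\kappa.$$
Since $\upsilon$ is arbitrary, the two inequalities prove (b) in this case.

Now let $\delta\ge h^{\gamma/2}=\epsilon^{\gamma/4}$, in any dimension. Lemma 4 gives $w=1+\delta b+o_P(\delta)$ uniformly. By (4),
$$\langle f,\boldsymbol Hf\rangle_N=\mathcal D_0(f)/\epsilon-\kappa_2\mu_N(bf^2)+o_P(\kappa_2)\|f\|_N^2.$$
By Lemma 8, $0\le\mathcal D_0(f)/\epsilon\le C\mathcal E(\bar f)$ with probability tending to one. The preceding argument, with $\kappa_2b$ and $\kappa_2$ in place of $\Psi$ and $\kappa$, proves (c). For $d\ge3$, it also proves the remaining case of (b), because $\kappa_0+\kappa_1=1/(n\epsilon)=o(\kappa_2)$. $\square$

### B.2 Proof of Theorem 2(a)

For $d\geq3$, evaluating at a maximizer of $b$ gives $\max\Psi\ge c\kappa$. Thus (b) and (c) leave only $d\le2$ with $\delta\le h^{\gamma/2}$. There are three cases.

**Case 1: $n\epsilon\to0$.** Since $w=\hat T^*1$ and $\mu_N(w)=1$,
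$$\lambda_1\ge\|w\|_N^2=1+\|w-1\|_N^2.$$
By Lemma 4, $w-1=\delta b+q+o_P(n^{-1/2})$ uniformly. By Lemma 1,
$$\|\delta b+q\|_N^2=\|\delta b+q\|^2+o_P(\delta^2+1/n).$$
The symbols $\sigma_0,\sigma_1$ are nonzero, so (10) gives $\mathbb E\|q\|^2\asymp1/n$. Apply (9) in $L^2(\mu)$, with $\mathsf v\le C/M$ and $\mathsf u\le C/n$. It shows that $\|q\|^2\ge c/n$ with probability tending to one. Also, $\langle b,q\rangle=O_P(M^{-1/2})=o_P(n^{-1/2})$. Therefore $\lambda_1-1\ge c/n\gg\epsilon$ with probability tending to one.

**Case 2: $n\epsilon\ge c$ and $\kappa_2+\varsigma\to\infty$.** Lemma 4 with $r=1$ and $\phi=b$ gives
$$\Xi:=\mu_N(b(w-1))=\delta\|b\|^2+(\alpha-\beta)(b)+O_P(\epsilon).$$
The measures $\tilde\mu$ and $\nu$ have the form $(1+sb)\mu$ with $-1/\max b\le s\le1$. Since $\mathcal M$ is connected, $b$ is nonconstant on $\{b<\max b\}$. Its variance is therefore positive for every such $s$, and bounded below by compactness. The first line of (10) gives $\operatorname{Var}[(\alpha-\beta)(b)]\asymp\varsigma^2\epsilon^2$.

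If $\varsigma$ is bounded, then $\kappa_2\to\infty$, and $\Xi/\epsilon\to\infty$ in probability. If $\varsigma\to\infty$, the summands of $(\alpha-\beta)(b)$ are $O(1/M)=o(\varsigma\epsilon)$. By the central limit theorem, its probability of lying in an interval of length $O(\epsilon)$ tends to zero, uniformly in the position of the interval. Thus $|\Xi|/\epsilon\to\infty$ in probability in either case.

Use the test functions $f_\pm=(1\pm b/(2\|b\|_\infty))^{1/2}$. By (4), Lemma 8 and $\mu_N(w)=1$,
$$\langle f_\pm,\boldsymbol Hf_\pm\rangle_N=O_P(1)\mp\frac\Xi{2\epsilon\|b\|_\infty}.$$
The smaller of these tends to $-\infty$, while $\|f_\pm\|_N^2\le3/2$.

**Case 3: (R) holds.** Then $\kappa_1$ and $\kappa_2$ are bounded, so $\kappa_0\to\infty$. As $\varsigma$ is bounded, this forces $d=2$. Proposition 1 with $g=1$, together with Lemma 6, gives
$$\langle e^\chi,\boldsymbol He^\chi\rangle_N\le-e^{-2\|\chi\|_\infty}\kappa_0\mu(U_0)+o_P(\kappa_0).$$
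Since $\|\chi\|_\infty=O_P(1)$, the Rayleigh quotient tends to $-\infty$ in probability. $\square$

### B.3 Proof of Theorem 1(a)

Sufficiency is Theorem 1(b) with all limits zero. Conversely, suppose that $\boldsymbol H$ converges spectrally to $\mathcal H_0$. By Theorem 2(a), $\kappa$ is bounded. Take any subsequence on which $\kappa_i\to\kappa_i^*$.

By Theorem 1(b), $\mathcal H$ and $\mathcal H_0$ almost surely share their first eigenpair. The first eigenfunction of $\mathcal H_0$ is smooth and strictly positive. Hence the potential $\mathcal H_0-\mathcal H$ vanishes as a distribution.

Testing it against $1$ gives $\kappa_1^*=0$, and also $\kappa_0^*=0$ when $d\ge2$. Testing against $b$ then gives $\kappa_2^*=0$ when $d\ge2$. When $d=1$, it gives $\sqrt{\kappa_0^*}\,\xi(b)+\kappa_2^*\|b\|^2=0$ almost surely. Since $\xi(b)$ is a nondegenerate Gaussian, both coefficients vanish. Every limit point of $\kappa$ is therefore zero. $\square$

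## C Renormalized Method

Here we prove Theorem 3. By Lemma 4, $w=\rho+o_P(1)$ uniformly. By (15), the kernel of $\boldsymbol S'$ with respect to $\mu_N$ is
$$S'(x,y)=\frac{\hat S(x,y)}{\sqrt{w(x)w(y)}}=A(x,y)+o_P(1)\Theta(x,y).$$
By positivity of $\hat S$ and (15), its row sums satisfy
$$w'=(1+o_P(1))\,\rho^{-1/2}\hat S(\rho^{-1/2})=1+o_P(1).$$
The matrix $(\boldsymbol I-\boldsymbol D'^{-1}\boldsymbol S')/\epsilon$ is self-adjoint on $L^2(w'\mu_N)$, with quadratic form $\mathcal D[S'](g)/\epsilon$. By Lemma 8, this form equals $(1+o_P(1))\mathcal E(\bar g)$. The squared norm equals $(1+o_P(1))\|\bar g\|^2$.

This is (24) with $\chi=X=Y_*=0$. Steps 2 and 3 of Appendix A.5 use only that expansion, the norm estimate, (13), (19) and (23). They therefore give spectral convergence to $\mathcal L$. $\square$
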